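# Helpful Labels from a Single Pair of States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dediu, Matos and Moraga showed that a Teacher can label a minimal automaton so that the labeled outputs are not all different, and yet a variant of Angluin's algorithm learns it without counterexamples. We give a short proof from the definitions. The Teacher picks any two states with the same output, gives them a common label, and gives every other state a label of its own. We also determine the exact number of queries, which explains the published experimental values.

**Keywords:** Query Learning, Helpful Labeling, Label Queries, Observation Tables

## 1. Introduction

The algorithm $L^*$ of Angluin (1987) identifies a finite automaton with the help of a *Teacher*, who reports outputs and supplies counterexamples to the wrong conjectures of a *Learner*. Angluin et al. (2009) allowed the Teacher to attach labels to the states and to report them along with the outputs. When the resulting pairs of output and label are all different, each answer identifies a state, and counterexamples are unnecessary.

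The main result of Dediu, Matos and Moraga (2016, Proposition 4), which they attribute to the thesis of Dediu (2015), is that less help suffices. It concerns the algorithm $L_j^*$, also considered by Tîrnăucă and Knuutila (2007), whose table starts with a column for each string of length at most $j$. For a suitable labeling with fewer labeled outputs than states, and for $j\ge 1$, this algorithm learns the target with $O(|Q||\Sigma|^j)$ label queries and no counterexamples. The published proof partitions the states by $j$-indistinguishability, relates the classes to signature trees and table rows, and numbers the states within each class. It then uses the refinement lemma of Moore (1956) to show that some labeled output is repeated.

We proceed in the opposite order and choose the repetition first. Only one pair of states then remains to be told apart, and one letter does it.

Two ideas in our proof are standard. Removing the first letter of a shortest separating string is the idea behind Moore's lemma. The fact that a Learner needs no counterexamples once its tests separate all states is implicit in Angluin's analysis. Kruger et al. (2023) use it for learning with bounded lookahead. We prove what we need of both. Our contribution is the choice of labeling.

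## 2. Preliminaries

We write $\epsilon$ for the empty string and $\Sigma^{\le j}$ for the set of strings of length at most $j$ over $\Sigma$. An *automaton* $M=(Q,\Sigma,\Gamma,\tau,\lambda,q_0)$ has a finite set of states $Q$, an input alphabet $\Sigma$, an output alphabet $\Gamma$, a transition function $\tau:Q\times\Sigma\to Q$, an output function $\lambda:Q\to\Gamma$, and an initial state $q_0$. We take $Q$ and $\Sigma$ to be disjoint and put $n=|Q|$, $k=|\Sigma|$. The state reached from $q$ by a string $w$ is $qw$. We say that $w$ *separates* $p$ and $q$ if $\lambda(pw)\ne\lambda(qw)$.

As in Dediu et al. (2016), targets are *complete* ($\tau$ is total), *accessible* (every state has the form $q_0w$), and *minimal* (any two distinct states are separated by some string).

A *labeling* is a function $\ell$ on $Q$. The automaton $M^\ell$ is $M$ with the *labeled output* $\lambda_\ell(q)=(\lambda(q),\ell(q))$ in place of $\lambda(q)$. A *label query* for $w$ returns $\lambda_\ell(q_0w)$.

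An *observation table* has rows indexed by $S\cup S\Sigma$ and columns indexed by $E$, where $S$ and $E$ are finite sets of strings. Its entries $row(s)(e)=\lambda_\ell(q_0se)$ are obtained by label queries. The table is *consistent* if $row(s)=row(t)$ implies $row(sb)=row(tb)$ for all $s,t\in S$ and $b\in\Sigma$. It is *closed* if every string in $S\Sigma$ has the same row as some string in $S$.

The algorithm $L_j^*$ starts with $S=\{\epsilon\}$ and $E=\Sigma^{\le j}$, and repeats the following steps.

- If the table is not consistent, it adds a column.
- If the table is not closed, it adds to $S$ a string of $S\Sigma$ whose row does not yet occur in $S$.
- If the table is closed and consistent, it conjectures the automaton with states $row(s)$ for $s\in S$, initial state $row(\epsilon)$, transitions $row(s)\xrightarrow{b}row(sb)$, and outputs $row(s)(\epsilon)$. It stops if the conjecture is correct, and otherwise adds the prefixes of a counterexample to $S$.

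The sets $S$ and $E$ only grow, and $S$ stays prefix-closed.

## 3. Label Queries with One Shared Label

We first prove the theorem, and then compare the proof and the query counts with the published ones.

### 3.1. Theoretical Aspects

If $\lambda$ is injective, then so is every $\lambda_\ell$. We must therefore assume that two states have the same output. Dediu et al. (2016) do so at the start of their proof, where they take fewer output symbols than states.

**Theorem 1** *Let $M$ be a target whose output function is not injective. There is a labeling $\ell$ with $|\lambda_\ell(Q)|<n$ such that, for every $j\ge1$, the first conjecture of $L_j^*$ is isomorphic to $M^\ell$. The algorithm uses at most $(nk+1)|\Sigma^{\le j}|$ label queries and no counterexamples.*

**Proof** Choose states $p\ne q$ with $\lambda(p)=\lambda(q)$. A shortest string separating them is nonempty, so write it as $av$ with $a\in\Sigma$. Define
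$$\ell(p)=\ell(q)=a,\qquad \ell(r)=r\quad\text{for every other state } r.$$
Then $|\lambda_\ell(Q)|=n-1$.

The string $v$ separates $pa$ and $qa$, but it is too short to separate $p$ and $q$. Thus $pa\ne qa$ and $\{pa,qa\}\ne\{p,q\}$, so $\ell(pa)\ne\ell(qa)$. Column $a$ therefore tells $p$ from $q$, while column $\epsilon$ tells apart every other pair of states. Hence, throughout the run,
$$row(s)=row(t)\iff q_0s=q_0t. \tag{1}$$

By (1), the table is always consistent, and each string added to close it reaches a state not previously reached by $S$. So the table becomes closed with $|S|\le n$. At that point, again by (1), the set $\{q_0s\mid s\in S\}$ is closed under transitions. It contains $q_0$, so it is all of $Q$. The conjecture is thus $M^\ell$ with each state $q_0s$ renamed $row(s)$. Finally, $S\cup S\Sigma=\{\epsilon\}\cup S\Sigma$, so the table has at most $nk+1$ rows, each with $|\Sigma^{\le j}|$ entries. ■

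For $k\ge2$ we have $|\Sigma^{\le j}|<2k^j$, so over a fixed alphabet the bound is $O(nk^j)$. For $k=1$ the same holds with $j$ fixed. This is the result of Dediu et al. (2016). Proposition 3 below shows that their bound has to be read in this way if the Learner asks about every string in its table.

For correction queries, the same authors let the Learner omit queries whose answers it can deduce. Under that convention our labeling gives $O(nk^j)$ with an absolute constant, for all $k,j\ge1$.

**Proposition 2** *For the labeling of Theorem 1, a Learner who knows the labeling rule, but not $M$, can fill the table of $L_j^*$ with at most $2(nk+1)$ label queries.*

**Proof** Let the *name* of a string $u$ be the answer for $u$, followed by the answer for $ua$ if the label returned for $u$ is a letter $a$. A name costs at most two queries. Since $\ell(pa)\ne\ell(qa)$, two strings have the same name exactly when they reach the same state.

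The Learner obtains the name of $\epsilon$. Whenever a string $u$ produces a new name, it obtains the names of $ub$ for all $b\in\Sigma$. These $nk+1$ names determine all transitions and labeled outputs, and hence every entry of the table. ■

This is the exploration used for injective labelings (Angluin et al., 2009), with up to two queries to identify a state instead of one.

### 3.2. Comparative Results

Table 1 lists the steps of the published proof next to what replaces them.

*Table 1: The two proofs*

| Step | Dediu et al. (2016) | Theorem 1 |
|---|---|---|
| Structure examined | The partitions by $j$-indistinguishability | One pair of states and one string |
| Labeling | Numbering within each class | One shared label, all others distinct |
| A labeled output repeats | Moore's lemma and a count of labels | By definition |
| Rows identify states | A lemma on signature trees | Columns $\epsilon$ and $a$ |

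To compare with the published experiments, we count the queries exactly. Theorem 1 does not depend on this count.

**Proposition 3** *Let $j\ge 1$. For any labeling, when $L_j^*$ makes a correct conjecture, its table holds the answers for at least $nk^{j+1}+|\Sigma^{\le j}|$ distinct strings. The labeling of Theorem 1 attains this number.*

**Proof** For a nonempty prefix-closed set $S$ we have
$$(S\cup S\Sigma)\,\Sigma^{\le j}=\Sigma^{\le j}\cup S\,\Sigma^{j+1}.$$
The right side is clearly contained in the left. Conversely, a string on the left has the form $su$ with $s\in S$ and $|u|\le j+1$. If it is longer than $j$, deleting its last $j+1$ letters leaves a prefix of $s$, which lies in $S$.

The union on the right is disjoint and has $|\Sigma^{\le j}|+|S|k^{j+1}$ elements. We always have $E\supseteq\Sigma^{\le j}$, and a correct conjecture requires $|S|\ge n$, because $M^\ell$ is accessible and minimal. In the run of Theorem 1, $E=\Sigma^{\le j}$ and $|S|=n$. ■

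For $k=2$ and $j=1$ the count is $4n+3$. As $n$ goes from 2 to 20, this gives $11,15,\dots,83$, exactly the numbers of label queries measured by Dediu et al. (2016, Table 1).

### 3.3. Remarks

Every pair of states with equal outputs can serve as $p,q$, and the same labeling works for all $j\ge1$.

In Theorem 1 the Learner only compares labels for equality. Any fresh symbol can therefore be the shared label, and the Teacher can choose the labeling without looking at the transitions. Taking the letter $a$ as the shared label matters only for Proposition 2.

## 4. Concluding Remarks

The existence of a non-injective helpful labeling follows from minimality applied to a single pair of states. Our labeling always has $n-1$ labeled outputs. The labeling of Dediu et al. (2016) carries the same guarantee, but can use fewer on particular automata. Neither construction tries to minimize this number.
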